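# One Message per Hyperedge: the Price of Sharing in Hypergraph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A hyperedge can send a separate message to each of its vertices, as in HyperSAGE and ED-HNN, or one message that all of them add to their sums, as in UniGCN, UniGIN and UniGCNII. We ask when the second design reproduces the first exactly on hypergraphs of all degrees, and at what width. For hyperedges of size at most $r$, we show that one shared layer reproduces every $C^{r-1}$ message. The smoothness requirement is sharp: for $r\ge3$, no shared network built from standard continuous components, of any width or depth, sums the ReLU of the difference between a vertex and its hyperedge mean. For polynomial messages with $d$ input and $m$ output channels, the worst-case total width is
$$\Theta\left(\binom{d+r-1}{d}+m\binom{d+r-2}{d}\right),$$
with absolute constants. One layer attains this bound, and no depth improves its order. Exact self-attention inside hyperedges also needs exponential width, although width $r(d+m)$ suffices for any positive error per hyperedge.

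## 1 Introduction

Hypergraphs describe relations among several entities at once. Most neural networks for them work in two stages, in which hyperedges first read their vertices and vertices then read their hyperedges.

These networks differ in what a hyperedge sends. HyperSAGE [Arya et al., 2020] computes a vector for every vertex–hyperedge pair. Huang and Yang [2021] regard this computation as redundant, and their UniGNN framework forms one vector per hyperedge. In UniGCN, UniGIN, UniSAGE and UniGCNII, a vertex then sums these vectors, up to degree normalization. With injective aggregators, the framework distinguishes the same hypergraphs as the generalized Weisfeiler-Leman test. That result, like later structural hierarchies [Jiang et al., 2026], does not say which recipient-dependent layers a fixed shared network can reproduce.

ED-HNN [Wang et al., 2023] returns to recipient-dependent messages and proves them universal on a hyperedge. Its authors remark that a UniGNN update might imitate such messages, but expect this to require a dimension equal to the size of the whole neighborhood. They prove no bound. The closest positive result is due to Segol and Lipman [2020], who expand equivariant *polynomials* in monomials of the recipient with invariant coefficients. In our setting, this gives width $m\binom{d+r}{d}$ for polynomial messages.

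The expressivity of one network on graphs of all sizes was studied by Rosenbluth et al. [2023]. In that regime, Grohe and Rosenbluth [2024] separate messages that see both endpoints from messages that see only the sender. A shared message lies between the two: it sees every endpoint, but does not know which one is reading. Width bounds for DeepSets [Zweig and Bruna, 2022; Wang et al., 2024] concern the encoding of a single set. This corresponds to the first stage, whose internal size we do not restrict.

We therefore consider the following question:

*Is it really redundant to compute a separate message for each recipient?*

**Contributions.** We divide the question into three parts.

**Q1.** Can a shared message of fixed width replace separate messages at all degrees?

**Q2.** How wide must it be, and does depth help?

**Q3.** Are there messages that cannot be shared at all?

Our answers are as follows.

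**A1.** Every $C^{r-1}$ message can be shared exactly in one layer, at a width independent of the neighborhood size.

**A2.** We determine the worst-case width for polynomial messages within a factor of six, for all $d,r,m$. The lower bound holds at every depth and for an arbitrary readout.

**A3.** A single ReLU unit, or the maximum over the other vertices, cannot be shared once hyperedges have three vertices. For these messages, the width of one layer must grow at least linearly with the degree, as Wang et al. expected.

## 2 Preliminaries

### 2.1 Notations

Let $H=(V,\mathcal E)$ be a finite hypergraph whose hyperedges have at most $r$ vertices, where $r\ge2$. Write $E_i$ for the set of hyperedges containing $i$. We call $H$ *$r$-uniform* if all hyperedges have size $r$, and *$D$-regular* if $|E_i|=D$ for all $i$.

Each vertex has a feature $x_i\in Q=[0,1]^d$. We list the features of a hyperedge as $X=(x_1,x_2,\dots)$ and write $\bar x$ for their mean. The $k$-th coordinate of a vector $y$ is $y[k]$. Put
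$$K=\binom{d+r-1}{d},\qquad K'=\binom{d+r-2}{d}.$$
These count the monomials in $d$ variables of degree at most $r-1$ and $r-2$, respectively. Note that $K\ge2^{\min(d,r-1)}$.

### 2.2 Recipient-Dependent Messages

A *message* $\psi$ consists of a continuous map $Q^k\to\mathbb R^m$ for each size $k\le r$, symmetric in all arguments except the first. Write $\psi_i(X)$ for its value when $x_i$ is placed first. The *target* at vertex $i$ is
$$\sum_{e\in E_i}\psi_i(X_e). \tag{1}$$
This is the aggregation of ED-HNN, and of HyperSAGE when its second stage is a sum. A network *computes* $\psi$ if it outputs (1) at every vertex, for all hypergraphs and all features.

### 2.3 Shared Networks

**The model.** A *shared network* with $L$ layers starts from $w_i^0=x_i$ and computes
$$h_e^l=\phi^l\big((w_j^{l-1})_{j\in e}\big)\in\mathbb R^{N_l},\qquad w_i^l=\Big(w_i^{l-1},\ \sum_{e\in E_i}h_e^l\Big), \tag{2}$$
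where each $\phi^l$ is symmetric. It outputs $\rho(w_i^L)$ for an arbitrary function $\rho$. Its *width* is the total $N=N_1+\dots+N_L$.

We call $w_i^l$ the *history* of $i$. Since the entire history is kept, vertex updates, residual connections and persistent hyperedge states can be absorbed into the maps $\phi^l$.

Our lower bounds hold on regular uniform hypergraphs. There, degree normalizations are constants, and an added self-loop only sends a function of the vertex's own history. The bounds therefore cover UniGCN, UniGIN, UniGCNII, and UniSAGE with sum or mean aggregation. They do not cover UniGAT, which evaluates a score for every vertex–hyperedge pair.

**Tame networks.** Fix an o-minimal expansion of $\mathbb R_{\mathrm{an},\exp}$, the real field with the exponential and restricted analytic functions. A map is *tame* if it is continuous and definable in this structure. A network is tame if every $\phi^l$ is tame. This allows all finite compositions of affine maps, products, maxima, ReLU, sigmoid, tanh, softplus and softmax.

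We use two standard facts [van den Dries and Miller, 1996].

- *Choice.* A definable family of nonempty sets has a definable selection.
- *Generic smoothness.* For every finite $p$, a definable map on a ball is $C^p$ on some smaller ball.

## 3 Sharing Smooth Messages

Our idea is to let each hyperedge send a polynomial whose value at $x_i$ is the message intended for $i$. A vertex adds the polynomials it receives and evaluates the result once. The difficulty is to keep the coefficients continuous when features coincide, since ordinary interpolation becomes singular there.

**Theorem 1.** *Every $C^{r-1}$ message is computed by one layer of the form*
$$A(x_i)\sum_{e\in E_i}\phi(X_e)$$
*of width $mK$, where $\phi$ and the matrix $A$ are continuous. If the message is $C^{2r-2}$, width $K+mK'+m+d-1$ also suffices. Both networks are tame when the message is real analytic.*

All proofs are in Appendix A. The first construction combines Newton interpolation in the style of Kergin [1980] with the divided-difference operators of Demazure [1973]. The second avoids paying for the top-degree coefficients separately in each output channel.

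## 4 How Wide Must a Shared Message Be?

### 4.1 From Deep Networks to One Layer

A deep network could use its early layers to tell the vertices of a hyperedge apart, and later address them separately. It could also decode its sums nonlinearly. The next theorem shows that, on some ball of features, neither ability saves width.

**Theorem 2.** *Let a tame network of depth $L$ and width $N$ compute a tame message $\psi$ on all $r$-uniform $D$-regular hypergraphs, for one degree*
$$D\ge(N+1)(4N+1)^{L-1}.$$
*Then for every finite $p$ there are a closed ball $\Omega\subset Q$, a continuous symmetric map $\Phi:\Omega^r\to\mathbb R^N$, and $C^p$ maps $a:\Omega\to\mathbb R^m$ and $A:\Omega\to\mathbb R^{m\times N}$ such that*
$$\psi_i(X)=a(x_i)+A(x_i)\Phi(X)\qquad(X\in\Omega^r,\ 1\le i\le r). \tag{3}$$
*Moreover, $x\mapsto\Phi(x,\dots,x)$ is $C^p$.*

The proof surrounds each vertex with hyperedges that cancel whatever it would learn from the hyperedges under test. Its history before the last layer then depends only on its own feature.

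### 4.2 The Width Required by Smooth Messages

When $k$ features approach one point, (3) forces the shared vector to carry all derivatives of order below $k$ at that point. Counting these derivatives gives the following bounds.

**Theorem 3.** *The following hold for tame networks of any depth.*

1. *Some polynomial message requires $N\ge mK'$.*
2. *Some polynomial message depending only on $x_i$ and $\bar x$ requires $N\ge(K-1)/2$.*
3. *The self-attention message, with $m=d$,*
$$\psi_i(X)=\frac{\sum_j e^{\langle x_i,x_j\rangle}x_j}{\sum_j e^{\langle x_i,x_j\rangle}},$$
*requires $N\ge K-1$.*

Let $W(d,r,m)$ be the maximum, over polynomial messages, of the least width of a tame network computing the message.

**Corollary 1.** *Put $W_0=K-1+mK'$. For all $d,m\ge1$ and $r\ge2$,*
$$\tfrac13W_0\ \le\ W(d,r,m)\ \le\ W_0+m+d\ \le\ 2W_0.$$

### 4.3 Messages That Cannot Be Shared

**Theorem 4.** *Let $d=m=1$ and $r\ge3$.*

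1. *For real $\theta>0$, some tame network computes $\mathrm{ReLU}(x_i-\bar x)^\theta$ if and only if $\theta>r-1$.*
2. *No tame network computes $\max_{j\ne i}x_j$.*

*In each negative case, a tame network that is correct on all $r$-uniform $D$-regular hypergraphs satisfies $(N+1)(4N+1)^{L-1}>D$. In particular, one layer needs $N\ge D$.*

At $\theta=r-1$, the message has Lipschitz derivatives of order $r-2$. Thus the hypothesis $C^{r-1}$ in Theorem 1 cannot be relaxed to this condition for tame networks. The case $\theta=1$ is a single ReLU unit applied to the recipient and the hyperedge mean.

## 5 Approximate Sharing

For one layer, the failure of exactness produces an error proportional to the degree.

**Proposition 1.** *Consider a one-layer tame network whose width violates a bound in Theorem 3, or whose target is a negative case of Theorem 4. There is $c>0$ such that, for every $D\ge N+1$, it has error at least $cD$ on some $r$-uniform $D$-regular hypergraph.*

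The constant $c$ necessarily depends on the network, and continuity is essential to our lower bounds. Both facts follow from the usual generic-projection construction of $r$-regular maps (see [Buczyński et al., 2019]).

**Proposition 2.** *Every message is computed by one layer of width $r(d+m)$ with a possibly discontinuous first stage. For every $\varepsilon>0$, a continuous layer of this width has error at most $\varepsilon|E_i|$ at every vertex $i$.*

Table 1 evaluates these bounds for self-attention with 64 channels.

| Hyperedge size $r$ | 3 | 4 | 5 |
|---|---:|---:|---:|
| Necessary for exact tame computation | 2,144 | 47,904 | 814,384 |
| Sufficient for error $\varepsilon$ per hyperedge | 384 | 512 | 640 |

*Table 1: Widths from Theorem 3 and Proposition 2 for $d=m=64$.*

## 6 Conclusion

Separate messages are redundant in principle when they are sufficiently smooth, since one shared layer reproduces them at every degree. Exact sharing can nevertheless require exponential width, regardless of depth, and it is impossible for simple piecewise linear messages. It remains to quantify the tradeoff between width, network size and approximation error, and to treat second stages that combine sums with maxima.

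## A Proofs

### A.1 Proof for Theorem 1

**Lemma 1.** *Let $\Omega$ be a closed ball or cube. Suppose that $G(y,X)$, defined on $\Omega\times\Omega^r$, has jointly continuous $y$-derivatives through order $r-1$, and that $G(x_i,X)=0$ for all $X$ and $i$. If $x$ occurs at least $k$ times in $X$, then $\partial_y^\alpha G(x,X)=0$ for $|\alpha|<k$.*

*Proof.* By continuity, we may assume that $x$ is interior. Fix a direction $u$, and form $X_\varepsilon$ by replacing $k$ copies of $x$ with $x+j\varepsilon u$, $0\le j<k$. Each coordinate of $t\mapsto G(x+tu,X_\varepsilon)$ has $k$ zeros in $[0,k\varepsilon]$. By Rolle's theorem, each of its derivatives of order below $k$ has a zero there. Letting $\varepsilon\to0$ shows that these directional derivatives vanish at $(x,X)$. As $u$ is arbitrary, the partial derivatives vanish too. ∎

**Lemma 2.** *For a $C^{r-1}$ message on $Q^r$, there are polynomials $P_X:\mathbb R^d\to\mathbb R^m$ of degree at most $r-1$, continuous and symmetric in $X$, with $P_X(x_i)=\psi_i(X)$ for all $i$.*

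*Proof.* Let $s_k$ exchange entries $k$ and $k+1$ of $X$. Let $\partial_{k,u}$ differentiate in entry $k$ along $u$. Starting from $T_1=\psi_1$, define multilinear maps by
$$T_{k+1}(X)[u_1,\dots,u_{k-1},u]=\int_0^1\big((\partial_{k,u}-\partial_{k+1,u})T_k\big)\big((1-t)X+t\,s_kX\big)[u_1,\dots,u_{k-1}]\,dt.$$
By induction, $T_k$ is $C^{r-k}$ in $X$ and symmetric in $x_{k+1},\dots,x_r$. The fundamental theorem of calculus gives
$$T_k(s_kX)-T_k(X)=T_{k+1}(X)[\,\cdot\,,x_{k+1}-x_k]. \tag{4}$$
Consider the polynomial
$$y\longmapsto\sum_{k=1}^rT_k(X)[y-x_1,\dots,y-x_{k-1}]. \tag{5}$$

Fix $i$. For $k\le i$, form $X_k$ by moving $x_i$ to position $k$, keeping the order of the other entries. For $k<i$ we have $X_k=s_kX_{k+1}$. Also $T_k(X_{k+1})=T_k(X)$, since the two lists agree in their first $k$ entries. Hence (4) gives
$$T_k(X_k)=T_k(X)+T_{k+1}(X_{k+1})[\,\cdot\,,x_i-x_k].$$
Start from $T_1(X_1)=\psi_i(X)$ and apply this identity until reaching $X_i=X$. This expresses $\psi_i(X)$ as the first $i$ terms of (5) at $y=x_i$. The remaining terms vanish there.

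Thus (5) interpolates the messages for every ordering of $X$. Let $P_X$ be its average over all orderings. ∎

*Proof of Theorem 1.* Lemma 2 also applies to smaller hyperedges, where it gives degree at most $r-2$. Sending the coefficients of $P_X$ proves the bound $mK$.

Now let $\psi$ be $C^{2r-2}$, and consider hyperedges of size $r$. The *top part* of a polynomial will mean its homogeneous part of degree $r-1$.

**Step 1: removing the top part at equal features.** Let $C_x$ be the top part of $P_{(x,\dots,x)}$. Its coefficients are $C^{r-1}$ in $x$. Apply Lemma 2 to the message
$$\psi'_i(X)=\psi_i(X)-C_{x_i}(x_i-\bar x).$$
Call the resulting polynomial $P'_X$ and its top part $F_X$.

Lemma 1 applies to $P_X(y)-C_y(y-\bar x)-P'_X(y)$. At $X=(x,\dots,x)$, the Taylor term of degree $r-1$ at $y=x$ is $-F_X(y-x)$. Therefore
$$F_{(x,\dots,x)}=0. \tag{6}$$

**Step 2: compressing the remaining top part.** Let $M(y)$ be the $m\times(m+d-1)$ matrix whose row $k$ contains $y[1]^{r-1},\dots,y[d]^{r-1}$ in columns $k,\dots,k+d-1$, and zeros elsewhere. For $y\ne0$, its rows are in echelon form and hence independent. Its pseudoinverse $M^+$ is therefore continuous and bounded on the unit sphere.

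Suppose that $x_1\ne x_2$, and set
$$v=\frac{x_2-x_1}{\|x_2-x_1\|},\quad \pi=vv^\top,\quad c=M(v)^+F_X(v),\quad R(y)=F_X(y)-M(y)c.$$
Then $R$ is homogeneous of degree $r-1$, and $R(v)=0$. Let $\hat R$ be the symmetric multilinear map with $\hat R[y,\dots,y]=R(y)$. Define
$$Z(y)=\sum_{k=2}^r\hat R\big[(I-\pi)(y-x_1),\ y-x_3,\dots,y-x_k,\ \pi(y-x_{k+1}),\dots,\pi(y-x_r)\big].$$
Every summand vanishes at every $x_i$. The top part of $Z$ telescopes to $R(y)-R(\pi y)=R(y)$. Thus $J=R-Z$ has degree at most $r-2$, and
$$F_X(x_i)=M(x_i)c+J(x_i)\qquad(1\le i\le r). \tag{7}$$
The pair $(c,J)$ is continuous where $x_1\ne x_2$. Its norm is at most a constant times $\|F_X\|$.

Average $(c,J)$ over all orderings of $X$, with weights proportional to the squared distance between the first two entries. This is a weighted frame in the spirit of Dym et al. [2024]. The average is symmetric and satisfies (7). It is continuous wherever the features are not all equal, because each term is bounded and its weight tends to zero where it becomes undefined. By (6) and the norm bound, it extends continuously by zero to equal features.

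**Step 3: the layer.** With this averaged pair,
$$\psi_i(X)=C_{x_i}(x_i-\bar x)+M(x_i)c+(J+P'_X-F_X)(x_i).$$
The hyperedge sends three blocks:

- the $K$ monomials of $\bar x$ of degree at most $r-1$;
- the $m+d-1$ entries of $c$;
- the $mK'$ coefficients of $J+P'_X-F_X$.

The displayed expression is linear in these blocks, with coefficients depending only on $x_i$. A smaller hyperedge places its interpolant in the last block and zeros in the others.

If $\psi$ is analytic, so are the maps $T_k$ for $\psi$ and $\psi'$. The remaining operations are semialgebraic, so both networks are tame. ∎

### A.2 Proof for Theorem 2

Write $qS$ for the set of sums of $q$ elements of $S$, with repetitions allowed. Part (a) of the next lemma and its lattice-covering argument are due to Banakh et al. [2018]. We also need the uniform estimate in part (b).

**Lemma 3.** *Let $S\subset\mathbb R^N$ be nonempty, compact and path-connected, and let $U=\operatorname{span}(S-S)$.*

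*(a) The set $NS$ contains a translate of a nonempty open subset of $U$.*

*(b) If $q\ge N+1$ and $q'=(4N+1)q$, there is $c\in q'S$ with $c-qS\subseteq(q'-q)S$.*

*Proof.* Let $n=\dim U$. The case $n=0$ is immediate. Both assertions are invariant under affine changes of coordinates on the affine hull of $S$. Choose a simplex of maximum volume with vertices in $S$, and take its vertices to be $0,e_1,\dots,e_n$. Maximality gives $S\subseteq[-1,1]^n$. Since $0\in S$, the sets $qS$ increase with $q$.

Choose paths $\gamma_k:[0,1]\to S$ from $0$ to $e_k$, and extend them by $\gamma_k(t+1)=\gamma_k(t)+e_k$. The continuous map $\Gamma(t)=\sum_k\gamma_k(t_k)$ has bounded distance from the identity of $\mathbb R^n$. For every $z$, Brouwer's theorem gives a fixed point of $t\mapsto z+t-\Gamma(t)$. So $\Gamma$ is onto, and
$$nS+\mathbb Z^n=\mathbb R^n.$$
Baire's theorem now gives (a).

For (b), take $c=(q+n)(1,\dots,1)$. Given $u\in qS$, write $c-u=v+z$ with $v\in nS$ and $z\in\mathbb Z^n$. Every coordinate of $z$ lies in $[0,2(q+n)]$, so $z\in2n(q+n)S$. Since $n+2n(q+n)\le4Nq$, we obtain $c-u\in(q'-q)S$. This also shows that $c\in q'S$. ∎

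*Proof of Theorem 2.* We work on the rooted $r$-uniform $D$-regular hypertree. The history of its root depends only on the first $L$ levels, and these levels occur in a finite regular hypergraph. Indeed, take copies of the truncated tree indexed by $\{1,\dots,r\}^{D-1}$, and join the copies of each leaf along the axis-parallel lines of this grid. The network is therefore correct at the root for every assignment of features.

A *branch* is one hyperedge at the root together with everything below it, with features on all vertices except the root. For a proposed history $w=(x,s^1,\dots,s^{l-1})$, force the root to present the appropriate prefix of $w$ in each layer, and let the other vertices of a branch $b$ run normally. Let $B^l(w,b)$ list the first $l$ messages of its top hyperedge. This is a tame function of $w$ and of finitely many features. Induction over the layers gives the following consistency property.

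> (∗) If $\sum_{t=1}^DB^l(w,b_t)=(s^1,\dots,s^l)$, then a root with feature $x$ and branches $b_1,\dots,b_D$ has actual history $(x,s^1,\dots,s^l)$.

**Step 1: prescribing histories.** Put $q_l=(N+1)(4N+1)^{L-1-l}$. For $0\le l<L$, we construct definable histories $w^l(x)=(x,\sigma^l(x))$, each extending the preceding one, with this property:

> (∗∗) For every $x\in Q$, any list of at most $q_l$ branches can be completed to $D$ branches satisfying $\sum_tB^l(w^{l-1}(x),b_t)=\sigma^l(x)$.

For $l=0$ there is no equation to satisfy, and $D\ge q_0$.

Assume (∗∗) for some $l<L-1$. The set $S$ of all values $B^{l+1}(w^l(x),b)$ is a continuous image of a cube. Lemma 3(b) gives $c\in q_lS$ with
$$c-q_{l+1}S\subseteq(q_l-q_{l+1})S.$$
Represent $c$ by $q_l$ branches and complete them using (∗∗). Let $\sigma$ be the sum of $B^{l+1}(w^l(x),\cdot)$ over all $D$ branches. Then $\sigma$ extends $\sigma^l(x)$, and
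$$\sigma-q_{l+1}S\subseteq(D-q_{l+1})S.$$
These two conditions on $(x,\sigma)$ are definable. Choice therefore gives a definable $\sigma^{l+1}$ satisfying (∗∗); shorter lists are first padded with arbitrary branches.

**Step 2: prescribing histories throughout a hyperedge.** For $l\le L$, define the symmetric map
$$\Phi^l(X)=\Big(\phi^k\big(w^{k-1}(x_1),\dots,w^{k-1}(x_r)\big)\Big)_{k\le l}.$$
We claim that for every $X\in Q^r$ there is a branch $b$ whose top vertices have features $x_2,\dots,x_r$ and for which
$$B^l(w^{l-1}(x_1),b)=\Phi^l(X). \tag{8}$$

For $l=1$, any branch with these top features works. Assume the claim for some $l<L$, and fix $j\ge2$. By symmetry, $\Phi^l(X)$ is a value of $B^l(w^{l-1}(x_j),\cdot)$. Hence (∗∗) supplies $D-1$ branches $b_{j,t}$ with
$$\Phi^l(X)+\sum_tB^l(w^{l-1}(x_j),b_{j,t})=\sigma^l(x_j). \tag{9}$$
Attach these branches below vertex $j$, for every $j\ge2$, and force the root to follow $w^l(x_1)$.

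Suppose that each vertex $j$ has history $w^{k-1}(x_j)$ after $k-1$ layers, where $k\le l$. The next message of the top hyperedge is then block $k$ of $\Phi^l(X)$. By block $k$ of (9), the next history of $j$ is $w^k(x_j)$. By induction this holds through layer $l$, which proves (8) for $l+1$.

**Step 3: removing the readout.** Put $\Phi=\Phi^L$. For $x\in Q$ and $Y_t,Y'_t\in Q^{r-1}$, we claim that
$$\sum_{t=1}^{N+1}\Phi(x,Y_t)=\sum_{t=1}^{N+1}\Phi(x,Y'_t)\ \Longrightarrow\ \sum_{t=1}^{N+1}\psi_1(x,Y_t)=\sum_{t=1}^{N+1}\psi_1(x,Y'_t). \tag{10}$$
Realize both lists by branches satisfying (8) with $l=L$. Complete the first list using (∗∗) with $l=L-1$. The same completion works for the second list, since the sums agree. By (∗), the two roots have the same full history, and hence the same target. Subtracting the contribution of the common branches proves (10).

By generic smoothness, $w^{L-1}$ is continuous on a closed ball $\Omega$. Thus $\Phi$ is continuous on $\Omega^r$. Fix $x\in\Omega$ and an output coordinate $k$. Apply Lemma 3(a) in $\mathbb R^{N+1}$ to
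$$S=\big\{(\Phi(x,Y),\psi_1(x,Y)[k]):Y\in\Omega^{r-1}\big\}.$$
If $\operatorname{span}(S-S)$ contained $(0,\dots,0,1)$, two points of $(N+1)S$ would differ only in their last coordinate. This contradicts (10). So the last coordinate on $S$ is an affine function of the others.

We obtain (3) for $i=1$, and for all $i$ by symmetry. Choice makes $a$ and $A$ definable. After shrinking $\Omega$, the maps $a$, $A$ and $x\mapsto\Phi(x,\dots,x)$ are $C^p$. ∎

### A.3 Proof for Theorem 3

Each message below has the form $\psi_i(X)=F(x_i,X)$, where $F$ is analytic and symmetric in $X$. Apply Theorem 2 with $p\ge r-1$, and then Lemma 1 to $F(y,X)-a(y)-A(y)\Phi(X)$. Whenever $x$ occurs more than $|\alpha|$ times in $X\in\Omega^r$,
$$\partial_y^\alpha F(x,X)=\partial^\alpha a(x)+\partial^\alpha A(x)\Phi(X). \tag{11}$$

For parts 1 and 3, fix an interior point $x$ of $\Omega$ and take $X=(x,\dots,x,z)$. Let $\mathcal U$ be the span of $1$ and the coordinates of $\Phi(X)$, as functions of $z\in\Omega$. Then $\dim\mathcal U\le N+1$. By (11), $\mathcal U$ contains every coordinate of $\partial_y^\alpha F(x,X)$ with $|\alpha|\le r-2$.

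**Part 1.** Choose $mK'$ distinct positive integers $n(k,\alpha)$, and let
$$F(y,X)[k]=\sum_{|\alpha|\le r-2}y^\alpha\sum_jx_j[1]^{n(k,\alpha)}.$$
The coefficients of this polynomial in $y$ are linear combinations of its derivatives at $x$ through order $r-2$. Hence $\mathcal U$ contains $1$ and all the powers $z[1]^{n(k,\alpha)}$. These are independent, so $N\ge mK'$.

**Part 2.** We count Taylor coefficients, following the classical argument associated with Hilbert's thirteenth problem. It suffices to use one output coordinate. Let $n$ be the largest integer with $2n+1<K$. Choose $t$ so large that
$$d+(2n+1)\binom{t+r-1+d}{d}<K\binom{t+d}{d}. \tag{12}$$
For a family $s=(s_\alpha)_{|\alpha|\le r-1}$ of polynomials of degree at most $t$, set
$$F(y,X)=\sum_{|\alpha|\le r-1}s_\alpha(\bar x)\frac{(y-\bar x)^\alpha}{\alpha!}.$$

Suppose that width at most $n$ suffices. Pad with zeros to width $n$, take $p=t+r-1$, and write $\varphi(x)=\Phi(x,\dots,x)$. At equal features, (11) becomes
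$$s_\alpha=\partial^\alpha a+(\partial^\alpha A)\varphi\quad\text{on }\Omega.$$
Each $s_\alpha$ equals its Taylor polynomial of degree $t$ at an interior point $x_0$. By the Leibniz rule, the coefficients of $s$ are therefore a fixed polynomial function of $x_0$ and of the derivatives at $x_0$, through order $t+r-1$, of the $2n+1$ scalar functions in $a,A,\varphi$.

The left side of (12) counts these variables, and the right side counts the coefficients of $s$. Thus the families $s$ admitting width $n$ lie in a null set. Every other family requires $2N+1\ge K$.

**Part 3.** Let $F(y,X)$ be the attention output for the query $y$. With $u=z-x$,
$$F(y,X)=x+u\,g(\langle y,u\rangle),\qquad g(t)=\frac{e^t}{r-1+e^t}.$$
Thus $\mathcal U$ contains the $K$ functions
$$1,\qquad u^\beta g^{(|\beta|-1)}(\langle x,u\rangle)\quad(1\le|\beta|\le r-1).$$

We show that they are independent. A nontrivial relation would have the form
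$$c+\sum_{k=1}^qR_k(u)\,g^{(k-1)}(\langle x,u\rangle)=0,$$
where $q\ge1$, each $R_k$ is homogeneous of degree $k$, and $R_q\ne0$. By analyticity it holds for all $u$. Since $x\ne0$, we can choose $v$ with $R_q(v)\ne0$ and $\lambda=\langle x,v\rangle\ne0$.

The identity $g'=g(1-g)$ shows that $g^{(k-1)}$ is a polynomial in $g$ of degree exactly $k$. Setting $u=tv$ therefore makes $g(\lambda t)$ algebraic over $\mathbb R(t)$. This is impossible because $e^{\lambda t}$ is transcendental over $\mathbb R(t)$. Hence $K\le N+1$. ∎

### A.4 Proof for Corollary 1

Theorem 3 gives
$$W\ge\max\left\{mK',\frac{K-1}{2}\right\}\ge\frac13mK'+\frac23\cdot\frac{K-1}{2}=\frac{W_0}{3}.$$
Theorem 1 gives $W\le W_0+m+d$. Finally, $m\le mK'$ and $d\le K-1$. ∎

### A.5 Proof for Theorem 4

If $\theta>r-1$, the message is $C^{r-1}$, so Lemma 2 applies. For $d=1$, equation (4) determines $T_{k+1}$ from $T_k$ by division and continuous extension. These operations preserve definability, so the resulting layer is tame.

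For the remaining assertions, Theorem 2 shows that it suffices to rule out (3) with $p=r-1$. For distinct features, consider the divided difference
$$\Delta(X)=\sum_{i=1}^r\frac{\psi_i(X)}{\prod_{j\ne i}(x_i-x_j)}.$$
Suppose that (3) holds, and let $x$ be interior to $\Omega$. The mean value theorem for divided differences, applied to $a$ and each entry of $A$, gives
$$\Delta(X)\longrightarrow\frac{a^{(r-1)}(x)+A^{(r-1)}(x)\Phi(x,\dots,x)}{(r-1)!}\quad\text{as }X\to(x,\dots,x). \tag{13}$$

Take $x_j=x+\varepsilon u_j$, where $u_1<\dots<u_{r-1}<0<u_r$ and $\sum_ju_j=0$. For the ReLU power, only the last vertex receives a nonzero message. Hence
$$\Delta(X)=\varepsilon^{\theta-r+1}\frac{u_r^\theta}{\prod_{j<r}(u_r-u_j)}.$$
For $\theta<r-1$, this diverges. For $\theta=r-1$, it is independent of $\varepsilon$, but changes when $u_1,u_2$ move slightly apart with their sum fixed. Both cases contradict (13).

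For the maximum, the last vertex receives $x_{r-1}$ and all others receive $x_r$. The divided difference of a constant is zero, so
$$\Delta(X)=-\frac{\varepsilon^{2-r}}{\prod_{j\le r-2}(u_r-u_j)}.$$
This also diverges. ∎

### A.6 Proof for Proposition 1

For one layer, $\Phi=\phi^1$. The derivation of (3) from (10) uses only tameness, and the lower bounds in Theorems 3 and 4 use only the conclusion of Theorem 2. So (10) must fail for some $x$ and two lists of $N+1$ hyperedges. Let $\delta>0$ be the distance between their target sums.

Repeat each list $\lfloor D/(N+1)\rfloor$ times at a root with feature $x$, using fresh vertices. Pad both lists identically to degree $D$, and complete them to regular hypergraphs as in Section A.2. The roots have equal histories, while their targets differ by $\delta\lfloor D/(N+1)\rfloor$. One of the two errors is at least $\delta D/(4(N+1))$. ∎

### A.7 Proof for Proposition 2

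Put $N=r(d+m)$. Let $\Lambda(y)$ be the $m\times mK$ matrix that evaluates at $y$ an $\mathbb R^m$-valued polynomial of degree at most $r-1$. At up to $r$ distinct points, the rows of these matrices are jointly independent, by Lagrange interpolation.

The row vectors $\sum_{i=1}^r\lambda_i^\top\Lambda(x_i)$, with $\lambda_i\in\mathbb R^m$ and $x_i\in Q$, form a semialgebraic cone of dimension at most $N$. Its unit vectors form a set of dimension at most $N-1$. For each such vector $c$, the equation $cZ=0$ has codimension $N$ in the space of $mK\times N$ matrices. A generic $Z$ therefore annihilates none of them. For $A(y)=\Lambda(y)Z$, the rows at up to $r$ distinct points remain independent.

For a hyperedge $X$, stack the matrices $A(x_i)$ into $\mathbf A$ and the messages $\psi_i(X)$ into $\Psi$. Equal features receive equal messages, so $\Psi$ lies in the range of $\mathbf A$. The symmetric first stage $\phi(X)=\mathbf A^+\Psi$, with readout $A(x_i)\sum_e\phi(X_e)$, is exact.

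For $\tau>0$, the first stage
$$\phi_\tau(X)=\mathbf A^\top(\mathbf A\mathbf A^\top+\tau I)^{-1}\Psi$$
is symmetric and continuous. Its residual is $\tau(\mathbf A\mathbf A^\top+\tau I)^{-1}\Psi$. By diagonalization, the norm of this residual decreases to zero as $\tau\downarrow0$. Dini's theorem makes the convergence uniform on each $Q^k$, $k\le r$. Choose $\tau$ so that every residual has norm at most $\varepsilon$, and sum over $E_i$. ∎
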